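# Trading Advice Bits for Regret in Multiple-Play Bandit Caching of Location Mappings

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sparse bandit location management, a satellite caches $\gamma$ out of $M$ address mappings and is told in advance how many mappings are popular. This count is a message of about $\log_2M$ bits. We ask what the best message of a given length can achieve. Our adviser knows the mean rewards and sends one of $q$ messages, once. Rewards are independent unit-variance Gaussians, and the $\gamma+1$ largest means are distinct. For $\gamma\le\lceil M/2\rceil$, we prove that bounded regret on every instance is possible if and only if $q\ge M$. It suffices to name the weakest mapping worth caching, although there are $\binom M\gamma$ possible caches. For shorter messages and a shared random seed, the optimal coefficient of $\log T$ in the regret can be multiplied by at most $30/q$, up to an arbitrarily small slack, on every instance and for every cache size. Conversely, when $M-\gamma\gg q\log(2q)$, no scheme guarantees a factor below $(1-o(1))/q$. If also $\gamma-1\ll q$, the optimal factor is $(1+o(1))/q$. The upper bounds extend to sub-Gaussian rewards.**

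***Index Terms*—Advice complexity, Bandits with multiple plays, Bounded regret, Mapping allocation.**

## I. Introduction

A Low Earth Orbit Satellite (LEOS) can answer a lookup locally if it has cached the mapping from the destination's identifier to its network address. He *et al.* [1] treated the choice of $\gamma$ out of $M$ mappings as a bandit problem with multiple plays. Without prior information, the regret of this problem contains a $\log T$ term for each of the $M-\gamma$ suboptimal mappings [3]–[5]. Building on the sparse bandits of Kwon, Perchet and Vernade [2], the authors of [1] gave the LEOS the number $K$ of mappings with positive mean reward. This leaves only $K-\gamma$ logarithmic terms.

Thus a single integer removes much of the exploration, which is attractive in a system designed to limit signalling. But why should that integer be a count? We ask which message of a given length is best, and how much regret each bit removes.

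Several kinds of prior information have been studied. In [6], [7], bounded regret was obtained for a single play from knowledge of the best mean, with or without the gap. The authors of [8] obtained bounded caching regret from knowledge of the popularity values without their ranking. These priors are real numbers. The theory of structured bandits [9], [10] describes the logarithmic coefficient for a *given* class of instances, whereas we optimize over all partitions of the instances into $q$ classes. Information was related to regret in Bayesian models in [11] and in [12], whose question is the closest to ours. Repeated queries for the best action of the current round were considered in [13]. Counting oracle bits is standard in competitive analysis [14]. To our knowledge, neither of the two quantities below has been determined for multiple plays.

Our contributions concern independent unit-variance Gaussian rewards whose $\gamma+1$ largest means are distinct.

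1) **The alphabet needed for bounded regret.** Naming the $\gamma$-th best mapping gives bounded regret for every $\gamma$. For $\gamma\le\lceil M/2\rceil$, no alphabet of $M-1$ messages gives even $o(\log T)$ regret on all instances. The count of [1], [2] has essentially the same length, but forces logarithmic regret whenever $K>\gamma$.

2) **The exchange rate.** With $q$ messages and a shared seed, the optimal factor multiplying the logarithmic coefficient is at most $30/q$, for all $M$ and $\gamma$. It is at least $(1-o(1))/q$ when $M-\gamma\gg q\log(2q)$, and equals $(1+o(1))/q$ if also $\gamma-1\ll q$. In this range each bit halves the coefficient.

For $\gamma=1$ the upper bounds are unsurprising, since one can name the best mapping or a random group containing it. The main points are that a large cache costs at most a constant factor more, and that no other encoding of the means does better.

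Sections II and III give the model and the problem. Section IV presents the algorithm and the theorems. Section V compares different messages, and Section VI concludes. The lemmas are proved in the Appendix.

## II. System Overview

### A. Caching model

We consider one LEOS and mappings $\mathcal M=\{1,\dots,M\}$. In each time slot $t$, the LEOS caches a set $\mathcal S(t)$ of exactly $\gamma$ mappings, where $1\le\gamma<M$. It observes the reward of each cached mapping. Mapping $j$ has mean reward $\mu_j$, and rewards are independent across mappings and i.i.d. over slots. They are Gaussian with unit variance, although our upper bounds only use that they are 1-sub-Gaussian. Logarithms are natural unless a base is shown.

Write $\mu_{(1)}\ge\dots\ge\mu_{(M)}$ for the sorted means, and let
$$g=\min_{1\le i\le\gamma}\left(\mu_{(i)}-\mu_{(i+1)}\right),\qquad R=\mu_{(1)}-\mu_{(M)}.$$
An *instance* is a vector $\mu\in\mathbb R^M$ with $g>0$. Its optimal cache is $\Gamma=\Gamma(\mu)=\{a_1,\dots,a_\gamma\}$, listed in *increasing* order of mean. We call $a_1$ the *marginal mapping*. For $j\notin\Gamma$, let $\Delta_j=\mu_{a_1}-\mu_j$.

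### B. Advice model

An adviser, such as the geostationary domain-head of [1], sends one message before the first slot. As with the count in [1], the message is computed from the true means.

A *$q$-message scheme* consists of:

- a shared seed $\omega$, drawn independently of $\mu$ from a finite set on which every value has positive probability;
- an arbitrary encoder $f_\omega$ from instances to $\{1,\dots,q\}$;
- a caching policy for each seed and message, which may be randomized and does not know the horizon.

## III. Problem Formulation

### A. The value of a message

The regret, averaged over the seed as well as the rewards, is
$$Reg_\mu(T)=\mathbb E\sum_{t=1}^T\Big(\sum_{j\in\Gamma}\mu_j-\sum_{j\in\mathcal S(t)}\mu_j\Big).\tag{1}$$
A scheme is *uniformly good* if $Reg_\mu(T)=o(T^a)$ for every instance and every $a>0$. Since there are finitely many seeds, the same then holds conditionally on each seed.

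Without advice, the optimal coefficient of $\log T$ is $C(\mu)=\sum_{j\notin\Gamma}2/\Delta_j$ [4]. The fraction that remains with $q$ messages is
$$\rho(q)=\inf\ \sup_\mu\ \limsup_{T\to\infty}\frac{Reg_\mu(T)}{C(\mu)\log T},\tag{2}$$
where the infimum is over uniformly good $q$-message schemes. We seek $\rho(q)$, and the least $q$ for which regret can be bounded on every instance.

### B. Problem analysis

We say that an instance $\mu'$ *confuses* $\mu$ if the two agree on $\Gamma(\mu)$ but $\Gamma(\mu')\ne\Gamma(\mu)$. Caching $\Gamma(\mu)$ never distinguishes them. They must therefore be separated either by the message or by exploration.

The marginal mapping detects such alternatives. If $k$ uncached mappings overtake cached ones, the new marginal mapping is either one of the newcomers or the mapping $k$ places above the old one. Our messages exploit this by specifying a set $A\subseteq\mathcal M$ with the promise $a_1\in A$.

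For a list $b=(b_1,\dots,b_\gamma)$ of distinct mappings and for $j$ outside the list, define
$$d(b,A)=\min\{1\le k<\gamma:\ b_{k+1}\in A\},\qquad
w_j(b,A)=\begin{cases}1,&j\in A,\\ 1/d(b,A),&j\notin A,\end{cases}\tag{3}$$
with $\min\emptyset=\infty$ and $1/\infty=0$. The weight $w_j$ will be the fraction of the usual exploration that $j$ still needs. We write $a=(a_1,\dots,a_\gamma)$.

## IV. Advice Aided Mapping Allocation

### A. The probe-and-check algorithm

Algorithm 1 works in rounds, and each round uses only its own samples. A round proposes a cache and keeps it until an observation contradicts the estimates behind it. As in [4], [5], exploration displaces only the weakest cached mapping.

---

**Algorithm 1: Advised Probe-and-Check (APC)**

**Input:** a set $A$ containing the marginal mapping, and $\eta\in(0,1]$. Put $\kappa=5+9/\eta$.

For $r=1,2,\dots$, put $\tau=2^{-r}$ and $n_r=\lceil2\cdot4^r(\log(4M)+2r)\rceil$, and run the following round.

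1. *Round-robin phase.* Use $\lceil M/\gamma\rceil n_r$ slots to collect $n_r$ samples of every mapping, discarding any surplus. Let $\hat\mu_j$ be their averages. Let $\hat\Gamma=\{b_1,\dots,b_\gamma\}$ be the $\gamma$ mappings with the largest averages, in increasing order.

2. End the round unless $b_1\in A$ and all consecutive differences among the $\gamma+1$ largest averages exceed $\kappa\tau$.

3. For $j\notin\hat\Gamma$, put $\hat w_j=w_j(b,A)$, $D_j=\hat\mu_{b_1}-\hat\mu_j-5\tau$, and
$$\nu_j(s)=n_r+\left\lceil 2(1+\eta)\hat w_jD_j^{-2}\log s\right\rceil.$$

4. Call every further reward in this round a *check sample*. For $s=1,2,\dots$:
   - *Probe phase.* For each $j\notin\hat\Gamma$ with $\hat w_j>0$, cache $(\hat\Gamma\setminus\{b_1\})\cup\{j\}$ until $j$ has $\nu_j(s)$ check samples.
   - *Exploit phase.* Cache $\hat\Gamma$ for one slot.

   After every slot of this step, end the round if some mapping $j$ has at least $n_r$ check samples and their average differs from $\hat\mu_j$ by more than $2\tau$.

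---

### B. Performance analysis

The first lemma shows that the mappings missed by a wrong cache always carry total weight at least one.

**Lemma 1.** *Suppose that $a_1\in A$, that $\mu_{b_1}<\dots<\mu_{b_\gamma}$, and that $J=\Gamma\setminus\{b_1,\dots,b_\gamma\}$ is nonempty. Then $\mu_j>\mu_{b_1}$ for all $j\in J$, and $\sum_{j\in J}w_j(b,A)\ge1$.*

*Proof.* See Appendix A. □

**Lemma 2.** *If $a_1\in A$, then APC satisfies*
$$\limsup_{T\to\infty}\frac{Reg_\mu(T)}{\log T}\le(1+\eta)^3\sum_{j\notin\Gamma}\frac{2w_j(a,A)}{\Delta_j}.\tag{4}$$
*If $A=\{a_1\}$ and $\eta=1$, then for a universal constant $c_0$ and all $T$,*
$$Reg_\mu(T)\le c_0\,RM\,(1+g^{-2})\log(M+M/g).\tag{5}$$

*Proof.* See Appendix B. □

It remains to choose $A$ from a short codebook. Random binning [15] of the marginal mapping loses a factor $1+\log q$, because a mapping just above it may fall in the same bin. Rehashing after such a collision removes this loss.

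**Lemma 3.** *Let $z=\sqrt{(\gamma-1)/q}$. Let $\varphi$ be the smallest of $30$, $1+\log q$ and, if $z<1/6$, $(1+6z)/(1-6z)$. There is a $q$-message encoder whose seed and message determine a set $A\ni a_1$ such that, for every instance and every $j\notin\Gamma$,*
$$\mathbb E_\omega\, w_j(a,A)\le\varphi/q.$$

*Proof.* See Appendix C. □

The converses start from the standard change of measure [3], [7], [9], in the following form.

**Lemma 4.** *Fix a seed. Let $\mathcal F$ be a family of instances that confuse $\mu$ and receive the same message as $\mu$. Suppose that the regret for this seed is $o(T^a)$ for all $a>0$, on $\mu$ and on each member of $\mathcal F$. If $c=\liminf_T Reg_\mu(T)/\log T$ is finite for this seed, then there are $x_j\ge0$ with*
$$\sum_{j\notin\Gamma}\Delta_jx_j\le c,\qquad \sum_{j\notin\Gamma}x_j(\mu'_j-\mu_j)^2\ge2\quad\text{for all }\mu'\in\mathcal F.\tag{6}$$

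*Proof.* See Appendix D. □

The encoder may depend on the real values of the means in an arbitrary way. The next two lemmas find confusing instances with equal messages despite this freedom.

**Lemma 5.** *Suppose that $q\le M-\gamma$, or that $q<M$ and $\gamma\le\lceil M/2\rceil$. Then every map from instances to $\{1,\dots,q\}$ takes equal values at some $\mu,\mu'\in(0,1]^M$ such that $\mu'$ confuses $\mu$.*

*Proof.* See Appendix E. □

**Lemma 6.** *Let $\eta\in(0,1)$, $L=\lceil q/\eta\rceil$ and $H_L=\sum_{i=1}^L1/i$. If $M-\gamma\ge2LH_L/\eta^2$, then every uniformly good $q$-message scheme has an instance with*
$$\liminf_{T\to\infty}\frac{Reg_\mu(T)}{C(\mu)\log T}\ge\Big(\frac{1-\eta}{1+\eta}\Big)^3\frac1q.$$

*Proof.* See Appendix F. □

These lemmas answer both questions of Section III.

**Theorem 1.** *For every $\gamma<M$, sending the marginal mapping uses $M$ messages and no seed, and gives the bounded regret (5) on every instance. If $\gamma\le\lceil M/2\rceil$ and $q<M$, then every $q$-message scheme has an instance in $(0,1]^M$ with $\limsup_T Reg_\mu(T)/\log T>0$. For larger $\gamma$, this converse holds when $q\le M-\gamma$.*

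*Proof.* The first claim is Lemma 2. For the converse, suppose that the regret is $o(\log T)$ on all instances in $(0,1]^M$. The same then holds for any fixed seed. Apply Lemma 4 to the pair given by Lemma 5 for that seed. Since $c=0$, the first part of (6) forces $x=0$, which contradicts the second part. □

**Theorem 2.** *For all $M$, $\gamma$ and $q$, with $\varphi$ as in Lemma 3,*
$$\rho(q)\le\frac{\varphi}{q}\le\frac{30}q.\tag{7}$$
*If $M-\gamma\ge16qH_{2q}$, then $\rho(q)\ge1/(27q)$. Along any sequence of parameters with $(M-\gamma)/(q\log(2q))\to\infty$, we have $\liminf q\rho(q)\ge1$. If in addition $(\gamma-1)/q\to0$, then*
$$q\,\rho(q)\to1.\tag{8}$$

*Proof.* Run APC with the set of Lemma 3. Averaging (4) over the finitely many seeds bounds the logarithmic coefficient by $(1+\eta)^3\varphi\,C(\mu)/q$ on every instance. The scheme is therefore uniformly good, and letting $\eta\to0$ gives (7).

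Lemma 6 with $\eta=1/2$ gives the bound $1/(27q)$. Along the stated sequences, the hypothesis of Lemma 6 eventually holds for each fixed $\eta$, so $\liminf q\rho(q)\ge1$. Finally, $z\to0$ implies $\limsup\varphi\le1$, which gives (8). □

### C. Complexity analysis

APC stores $O(M)$ numbers apart from the seed. It sorts once per round and updates $\gamma$ averages per slot. The adviser needs only the ordered list $a$, and for Theorem 1 only $a_1$. The seed consists of hash tables on $\mathcal M$. These do not depend on the popularity and can be installed in advance.

## V. Comparisons and Discussions

The following proposition shows that the gain comes from the choice of message, and cannot be obtained from the obvious messages by a better policy. For $\gamma=1$, the argument for its first part appears in [2].

**Proposition 1.** *(i) Suppose that a uniformly good scheme sends the number $K$ of positive means. On every instance with $K\ge\gamma$,*
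$$\liminf_{T\to\infty}\frac{Reg_\mu(T)}{\log T}\ge\sum_{j\notin\Gamma:\ \mu_j>0}\frac2{\Delta_j}\ge\frac{K-\gamma}{M-\gamma}\,C(\mu).$$
*(ii) If the message depends on $\mu$ only through the set $\Gamma(\mu)$, then bounded regret on every instance requires $q\ge\binom M\gamma$.*

*Proof.* (i) Raise one positive mean outside $\Gamma$ to just above $\mu_{a_1}$. This preserves $K$, so (6) gives $x_j\ge2/\Delta_j^2$. The $K-\gamma$ mappings concerned have the smallest gaps, which gives the second inequality.

(ii) Fix a seed, and suppose that two sets $\Gamma\ne\Gamma'$ share a message. Choose $\mu$ with distinct means and optimal cache $\Gamma$, such that the members of $\Gamma\setminus\Gamma'$ are the lowest in $\Gamma$. Raise the members of $\Gamma'\setminus\Gamma$ to distinct values above all others. The new instance has optimal cache $\Gamma'$ and confuses $\mu$, so Lemma 4 excludes bounded regret on both. □

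Table I evaluates our bounds at the sizes used in the experiments of [1]. Its entries are consequences of the results above for our Gaussian model, not simulations.

**TABLE I. Messages for $M=1000$ and $\gamma=100$**

| Message | Bits | Remaining fraction of $C(\mu)$ |
|---|---|---|
| Count of positive means [1], [2] | 10 | at least $1/9$ whenever $K=200$ |
| Hash of the marginal mapping (shared seed) | 6 | at most $0.081$ on every instance |
| Any message | 9 | positive on some instance |
| The marginal mapping | 10 | $0$, with bounded regret |
| The optimal cache | 465 | $0$, with bounded regret |

As in [1], popularity is stationary and the advice must be correct. Unlike the count, our messages refer to the identities of mappings. Theorem 2 is asymptotic in $T$, and the constant in (5) still grows with $M$.

## VI. Conclusions

We treated the prior information of sparse bandit caching as a message to be designed. In our Gaussian model with distinct leading means, exactly $M$ messages are needed for bounded regret when $\gamma\le\lceil M/2\rceil$. With a shared seed and $M-\gamma\ge16qH_{2q}$, the best guarantee from $q$ messages divides the logarithmic coefficient by $\Theta(q)$, for every cache size. We have not determined the sharp constant when $\gamma$ is comparable to or larger than $q$, the exact alphabet size for $\gamma>\lceil M/2\rceil$, or the exchange rate without a seed.

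## Appendix

### A. Proof of Lemma 1

Let $k=|J|$. Exactly $k$ members of the list $b$ lie outside $\Gamma$. Every member of $\Gamma$ has a larger mean than every non-member, so these are $b_1,\dots,b_k$. In particular, $\mu_j>\mu_{b_1}$ for $j\in J$.

The marginal mapping is the lowest member of $\Gamma=J\cup\{b_{k+1},\dots,b_\gamma\}$. If it lies in $J$, it has weight one, because it belongs to $A$. Otherwise it is $b_{k+1}$. Then $b_{k+1}\in A$, so $d(b,A)\le k$, and each of the $k$ members of $J$ has weight at least $1/k$. □

### B. Proof of Lemma 2

For the running averages $\bar Y_k$ of i.i.d. 1-sub-Gaussian variables with mean $m$, and for $x>0$,
$$\mathbb P\{\exists k\ge n:\ \bar Y_k-m\ge x\}\le e^{-nx^2/2},\tag{9}$$
and likewise for the lower tail. This is the maximal inequality for the supermartingale $\exp(xk(\bar Y_k-m)-kx^2/2)$.

We generate in advance independent sequences of round-robin samples and of check samples, for every round and mapping. Each slot contributes at most $\gamma R$ to the sum in (1).

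*Step 1: the number of rounds.* Let $G_r$ be the event that, in round $r$ and for every $j$, both $\hat\mu_j$ and all averages of the first $k\ge n_r$ check samples lie within $\tau$ of $\mu_j$. By (9),
$$\mathbb P(G_r^c)\le4Me^{-n_r\tau^2/2}\le e^{-2r}.$$
Let $r_0$ be the least $r\ge1$ with $(\kappa+2)2^{-r}<g$. If $r\ge r_0$ and $G_r$ holds, then $b=a$, the test in step 2 is passed, and no check ever fails. So round $r+1$ starts with probability at most $e^{-2r}$. Hence almost surely some round never ends. Since $4<e^2$, we also obtain
$$W:=\sum_{r\ge1}n_r\,\mathbb P(\text{round }r\text{ starts})=O\big(4^{r_0}(\log M+r_0)\big),\tag{10}$$
with a universal implied constant.

*Step 2: wrong caches are abandoned quickly.* Condition on the estimates of a round that reaches step 4 with $\hat\Gamma\ne\Gamma$. Let $X$ be its number of exploit slots. There are two cases.

(a) Some $b_i$ has $|\mu_{b_i}-\hat\mu_{b_i}|>3\tau$. For $s\ge n_r$, the event $X>s$ requires the average of the first $s$ check samples of $b_i$ to be within $2\tau$ of $\hat\mu_{b_i}$. This is a deviation from $\mu_{b_i}$ of more than $\tau$ in a fixed direction. Therefore
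$$\mathbb EX\le n_r+\sum_{s\ge1}e^{-s\tau^2/2}\le n_r+2\tau^{-2}\le2n_r.$$

(b) Every $b_i$ has $|\mu_{b_i}-\hat\mu_{b_i}|\le3\tau$. Since $\kappa>6$, the true means of $b_1,\dots,b_\gamma$ are increasing, and Lemma 1 applies to $J=\Gamma\setminus\hat\Gamma$. For $j\in J$ it gives
$$\mu_j>\hat\mu_{b_1}-3\tau=\hat\mu_j+2\tau+D_j.$$
By step 2 of the algorithm, every $j\notin\hat\Gamma$ has $D_j>9\tau/\eta$. The event $X\ge s$ requires, for each $j\in J$ with $\hat w_j>0$, that the first $\nu_j(s)$ check samples of $j$ average at most $\hat\mu_j+2\tau<\mu_j-D_j$. By independence, (9) and Lemma 1,
$$\mathbb P(X\ge s)\le\prod_{j\in J}s^{-(1+\eta)\hat w_j}\le s^{-(1+\eta)}.$$
Thus $\mathbb EX\le1+1/\eta$.

Exploit slots with $\hat\Gamma=\Gamma$ cost nothing. By (10), the total expected regret of all round-robin and exploit slots is therefore finite.

*Step 3: a singleton message.* If $A=\{a_1\}$, a round that reaches step 4 has $b_1=a_1$ and $\hat w_j=0$ for all $j\notin\hat\Gamma$. There are no probes, and Lemma 1 excludes case (b). Each round that starts then costs at most $\gamma R(\lceil M/\gamma\rceil+2)n_r\le4MRn_r$ in expectation. So the regret is at most $4MRW$. For $\eta=1$ we have $\kappa=14$ and $2^{r_0}\le\max\{2,32/g\}$. Now (10) gives (5).

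*Step 4: the cost of probing.* Let $P(T)$ be the contribution of probe slots to the sum in (1), before taking expectations. Rounds that end contribute an almost surely finite amount.

Consider the round that never ends. It has infinitely many exploit slots, so Step 2 gives $\hat\Gamma=\Gamma$ almost surely. Every $b_i$, and every $j$ with $\hat w_j>0$, receives infinitely many check samples. By the strong law, each of these mappings has its mean within $2\tau$ of its estimate. Consequently $b=a$ and $\hat w_j=w_j(a,A)$. Moreover, each probed $j$ satisfies
$$\Delta_j\le D_j+9\tau\le(1+\eta)D_j.$$
In this round a probe of $j$ costs exactly $\Delta_j$, and there are at most $\nu_j(T)$ such probes by time $T$. Hence, almost surely,
$$\limsup_{T\to\infty}\frac{P(T)}{\log T}\le(1+\eta)^3\sum_{j\notin\Gamma}\frac{2w_j(a,A)}{\Delta_j}.\tag{11}$$

In any round, $D_j>9\tau$ gives $\nu_j(T)\le2n_r\log T$ for $T\ge3$. Therefore
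$$\frac{P(T)}{\log T}\le2\gamma RM\sum_rn_r\mathbf 1\{\text{round }r\text{ starts}\}.$$
The right side is integrable by (10). The reverse Fatou lemma turns (11) into (4). □

### C. Proof of Lemma 3

A *hash with $k$ values* is a uniformly random function $h:\mathcal M\to\{1,\dots,k\}$. Its *bin* is $\{j:h(j)=h(a_1)\}$, which the LEOS can recover from $h(a_1)$. All hashes below are independent parts of the seed. Fix an instance and $j\notin\Gamma$.

*The bound $1+\log q$.* Send the bin of a hash with $q$ values. Then $\mathbb P(d=k)=q^{-1}(1-1/q)^{k-1}$ for $1\le k<\gamma$, and $d$ is independent of the event $j\in A$. Hence
$$\mathbb Ew_j=\frac1q+\frac1q\sum_{k=1}^{\gamma-1}\frac{(1-1/q)^k}{k}\le\frac{1+\log q}{q}.\tag{12}$$

*The bound $30$.* The case $q=1$ is covered by (12). Otherwise let $Q=2^B$ be the largest power of two not exceeding $q$. For $i=1,\dots,B$, take a hash $h_i$ with $q_i=Q/2^i$ values and bin $A_i$. Let $I$ be the first $i$ with $d(a,A_i)\ge q_i/4$. It exists because $q_B=1$. Send $(I,h_I(a_1))$ and use $A=A_I$. This takes $\sum_iq_i<q$ messages.

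Level $i$ fails only if $a_{k+1}\in A_i$ for some $1\le k<q_i/4$, which has probability at most $1/4$. Thus $\mathbb P(I>i)\le4^{-i}$, and
$$\mathbb E\,2^I=2+\sum_{i\ge1}2^i\,\mathbb P(I>i)\le3.$$
The level $I$ depends only on the hash values of members of $\Gamma$, so $\mathbb P(j\in A\mid I)=1/q_I$. Also $1/d\le4/q_I$. It follows that
$$\mathbb Ew_j\le\mathbb E[5/q_I]\le15/Q\le30/q.$$

*The bound $(1+6z)/(1-6z)$.* For $\gamma=1$, the sum in (12) is empty and the bound follows. For $\gamma\ge2$ we have $zq\ge1$. Put $q''=\lceil5zq\rceil\le6zq$ and $q'=q-q''\ge(1-6z)q$.

Take a hash with $q'$ values. If its bin contains none of $a_2,\dots,a_\gamma$, send that bin, so that $d=\infty$. Otherwise use the preceding construction on the remaining $q''$ messages. The second case has probability at most $(\gamma-1)/q'$. Therefore
$$\mathbb Ew_j\le\frac1{q'}+\frac{\gamma-1}{q'}\cdot\frac{30}{q''}\le\frac{1+6z}{(1-6z)q}.\qquad\square$$

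### D. Proof of Lemma 4

Let $N_j(T)$ be the number of slots up to $T$ in which $j$ is cached. Each such slot with $j\notin\Gamma$ displaces a mapping of mean at least $\mu_{a_1}$. So $Reg_\mu(T)\ge\sum_{j\notin\Gamma}\Delta_j\mathbb E_\mu N_j(T)$. Choose horizons attaining the limit inferior $c$, and pass to a subsequence on which $\mathbb E_\mu N_j(T)/\log T\to x_j$ for all $j\notin\Gamma$. This gives the first inequality in (6).

Fix $\mu'\in\mathcal F$, and let $Z$ be the fraction of the first $T$ slots with $\mathcal S(t)=\Gamma(\mu)$. The regret assumption gives $\mathbb E_\mu Z\to1$ and $\mathbb E_{\mu'}Z=o(T^{a-1})$ for every $a>0$. The same policy runs on both instances. The chain rule and data processing inequality for relative entropy, as used in [7], give
$$\sum_{j\notin\Gamma}\mathbb E_\mu N_j(T)\frac{(\mu'_j-\mu_j)^2}2\ge\mathrm{kl}(\mathbb E_\mu Z,\mathbb E_{\mu'}Z)\ge\mathbb E_\mu Z\,\log\frac1{\mathbb E_{\mu'}Z}-\log2,$$
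where $\mathrm{kl}$ is the Bernoulli relative entropy. Divide by $\log T$, pass to the limit along the subsequence, and let $a\to0$. □

### E. Proof of Lemma 5

We first remove the dependence on numerical values by Ramsey's theorem, as in [16]. We then compare cyclic arrangements, in the spirit of [17]. The finite Ramsey theorem [19] states that, for any number of colours and all sufficiently large $N$, every colouring of the $M$-subsets of an $N$-set has a $2M$-subset whose $M$-subsets all have one colour.

Let $f$ be the given map, and identify $\mathcal M$ with $\mathbb Z_M$. For $k\in\mathbb Z_M$ and $V=\{v_1<\dots<v_M\}\subseteq\{1/N,2/N,\dots,1\}$, let $\mu(k,V)$ give mean $v_i$ to mapping $k+i$. Colour $V$ by the vector $(f(\mu(k,V)))_{k\in\mathbb Z_M}$, which has at most $q^M$ values. We obtain $u_1<\dots<u_{2M}$ and messages $c_k$ such that $f(\mu(k,V))=c_k$ for every $M$-subset $V$ of $\{u_1,\dots,u_{2M}\}$.

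We claim that $c_k=c_{k+e}$ for some $k$ and some $1\le e\le M-\gamma$. If $q\le M-\gamma$, two of the messages with indices $0,\dots,M-\gamma$ coincide. If $q<M$ and $\gamma\le\lceil M/2\rceil$, two of the $M$ messages coincide, and their cyclic distance is at most $\lfloor M/2\rfloor\le M-\gamma$. This proves the claim.

Now take
$$\mu=\mu(k,\{u_1,\dots,u_M\}),\qquad\mu'=\mu(k+e,\{u_{e+1},\dots,u_{e+M}\}).$$
These instances receive the same message. Both give mean $u_i$ to mapping $k+i$ for $e<i\le M$. Since $e\le M-\gamma$, they agree on $\Gamma(\mu)$. Mapping $k+e$ lies outside $\Gamma(\mu)$ and is the best mapping of $\mu'$. Hence $\mu'$ confuses $\mu$. □

### F. Proof of Lemma 6

We build a random chain in which every instance confuses all earlier ones. A message must recur after at most about $q$ steps on average, as in Kac's return-time lemma [18]. The argument of Wald's identity then converts the return time into an amount of exploration.

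*The chain.* Put $n=M-\gamma$ and $v_t=1+\eta t/L$ for $0\le t\le L$. Give $\gamma-1$ mappings fixed distinct means above $2$. From the other $n+1$ mappings, draw $m_0,\dots,m_L$ uniformly without replacement, independently of the seed.

In the instance $\mu^t$, mapping $m_i$ has mean $v_i$ for $i\le t$. The remaining $n-t$ mappings form a set $Z_t$ and have mean zero. The marginal mapping of $\mu^t$ is $m_t$, and $\mu^u$ confuses $\mu^t$ whenever $u>t$. Since $LH_L/\eta\le\eta n/2$ and $v_t\le2$,
$$C(\mu^t)\le\frac{2n}{v_t}+\frac{2LH_L}\eta\le\frac{2(1+\eta)n}{v_t}.\tag{13}$$

If the limit inferior in Lemma 4 is infinite for some seed and some possible $\mu^t$, we are done. Otherwise, for each seed and each possible $\mu^t$, fix a vector $x^t$ satisfying (6) for all confusing instances with the same message. Put
$$y^t_j=\tfrac12(1+\eta)^2x^t_j,\qquad Y_t=\sum_{j\in Z_t}y^t_j.$$
These quantities are measurable with respect to $\mathcal G_t=\sigma(\omega,m_0,\dots,m_t)$.

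*Return times.* For $0\le t<L$, let $\sigma_t$ be the first $u\in\{t+1,\dots,L\}$ with $f_\omega(\mu^u)=f_\omega(\mu^t)$, or $\infty$ if there is none. Let $\ell_t=\min\{\sigma_t,L\}-t$.

Each message has at most one last occurrence in the chain. For each message, the intervals $(t,t+\ell_t]$ starting at its occurrences are disjoint subsets of $(0,L]$. Thus, on every outcome,
$$\sum_{t<L}\mathbf 1\{\sigma_t\le L\}\ge L-q\ge(1-\eta)L,\qquad\sum_{t<L}\ell_t\le qL.\tag{14}$$

*From return times to exploration.* For $u>t$, the instances $\mu^u$ and $\mu^t$ differ only at $m_{t+1},\dots,m_u$, by at most $1+\eta$ in each coordinate. So (6) gives
$$\mathbf 1\{\sigma_t\le L\}\le\sum_{i=t+1}^{L}y^t_{m_i}\mathbf 1\{\sigma_t\ge i\}.$$
The event $\{\sigma_t\ge i\}$ belongs to $\mathcal G_{i-1}$. Given $\mathcal G_{i-1}$, the mapping $m_i$ is uniform on $Z_{i-1}\subseteq Z_t$, and $|Z_{i-1}|\ge n-L\ge(1-\eta)n$. Therefore
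$$p_t:=\mathbb P(\sigma_t\le L\mid\mathcal G_t)\le\frac{Y_t\,\mathbb E[\ell_t\mid\mathcal G_t]}{(1-\eta)n}.$$
Using (14), $p_t\le\sqrt{p_t}$ and the Cauchy–Schwarz inequality, we get
$$(1-\eta)^2L^2\le\Big(\sum_{t<L}\mathbb E\sqrt{p_t}\Big)^2\le\frac{qL}{(1-\eta)n}\sum_{t<L}\mathbb EY_t.$$
Hence $\mathbb EY_t\ge(1-\eta)^3n/q$ for some $t$. The chain is independent of the seed, so some fixed value $\mu$ of $\mu^t$ has $\mathbb E_\omega Y_t\ge(1-\eta)^3n/q$.

On this instance every member of $Z_t$ has gap $v_t$. Averaging the first inequality of (6) over the seed gives
$$\liminf_{T\to\infty}\frac{Reg_\mu(T)}{\log T}\ge\frac{2v_t}{(1+\eta)^2}\cdot\frac{(1-\eta)^3n}{q}.$$
Dividing by (13) and using $v_t\ge1$ completes the proof. □

## References

[1] H. He, C. Qin, S. Chen, X. Jiang, J. Yang, and L. Hanzo, "Sparse bandit learning based location management for space-ground integrated networks," *IEEE Trans. Veh. Technol.*, 2023.

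[2] J. Kwon, V. Perchet, and C. Vernade, "Sparse stochastic bandits," in *Conf. Learn. Theory (COLT)*, 2017.

[3] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[4] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I: I.I.D. rewards," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[5] J. Komiyama, J. Honda, and H. Nakagawa, "Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays," in *Int. Conf. Mach. Learn. (ICML)*, 2015.

[6] S. Bubeck, V. Perchet, and P. Rigollet, "Bounded regret in stochastic multi-armed bandits," in *Conf. Learn. Theory (COLT)*, 2013.

[7] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, vol. 44, 2019.

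[8] A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland, "Learning to cache and caching to learn: Regret analysis of caching algorithms," arXiv:2004.00472, 2020.

[9] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997.

[10] R. Combes, S. Magureanu, and A. Proutiere, "Minimal exploration in structured stochastic bandits," in *Adv. Neural Inf. Process. Syst.*, 2017.

[11] G. Reddy, A. Celani, and M. Vergassola, "Infomax strategies for an optimal balance between exploration and exploitation," arXiv:1601.03073, 2016.

[12] I. Shufaro, N. Merlis, N. Weinberger, and S. Mannor, "On bits and bandits: Quantifying the regret-information trade-off," in *Int. Conf. Learn. Represent. (ICLR)*, 2025.

[13] F. Bacchiocchi, M. Castiglioni, A. Marchesi, and F. E. Stradi, "Multi-armed bandits with best-action queries," arXiv:2605.08287, 2026.

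[14] Y. Emek, P. Fraigniaud, A. Korman, and A. Rosén, "Online computation with advice," *Theor. Comput. Sci.*, vol. 412, 2011.

[15] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[16] A. C. Yao, "Should tables be sorted?" *J. ACM*, vol. 28, 1981.

[17] G. O. H. Katona, "A simple proof of the Erdős–Chao Ko–Rado theorem," *J. Combin. Theory Ser. B*, vol. 13, 1972.

[18] M. Kac, "On the notion of recurrence in discrete stochastic processes," *Bull. Amer. Math. Soc.*, vol. 53, 1947.

[19] F. P. Ramsey, "On a problem of formal logic," *Proc. London Math. Soc.*, vol. 30, 1930.
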